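# Free versus independent site energies: a converse to Lloyd's theorem and CPA bounds for nonnegative hopping

Claude

*Autonomous unpublished manuscript*

**Abstract.** Neu and Speicher showed that the coherent-potential approximation (CPA) solves the Anderson model exactly once the independent site energies are replaced by free ones. We compare the free and the independent model on $\mathbf Z^d$. For every nonzero, summable, translation invariant hopping, and without moment assumptions, their densities of states coincide only if the disorder is Cauchy distributed or deterministic. More precisely, the averaged return amplitudes agree exactly twice as long as the characteristic function of the disorder stays exponential. Outside the two exceptional cases the exact self-energy vanishes identically on no bond. For nonnegative hopping the error has a sign: CPA is a lower bound for the trace per site of $e^{tH}$, $t>0$. If the disorder is also bounded, the cluster versions of CPA for $e^{tH}$ increase monotonically to the exact average along nested cubes. These bounds follow from a general inequality: in a mixture of free and classical independence, no mixed moment of bounded positive variables decreases when a free pair is made independent.

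**Key-words**: Anderson model, CPA, Lloyd model, freeness, Boolean cumulants.

## I. Introduction

The coherent-potential approximation [1] is the standard method for calculating averaged spectra of disordered solids. It becomes exact for infinite coordination number [2], but on a fixed lattice little is known rigorously about its error.

We study it for the hamiltonian $H=H_0+H_1$ on $\mathbf Z^d$, $d\ge1$, where
$$H_0=\sum_{r,r'}v_{r-r'}|r\rangle\langle r'|,\qquad H_1=\sum_r f_r|r\rangle\langle r| .\tag{1.1}$$
Throughout we assume
$$v_{-r}=\bar v_r,\qquad v_0=0,\qquad 0<\|v\|_1=\sum_r|v_r|<\infty .\tag{1.2}$$
All $f_r$ have the same distribution $P$ on $\mathbf R$. In the Anderson model they are independent, and we denote its density of states measure by $N$.

Neu and Speicher [3] took the $f_r$ to be free instead. They proved that the Green functions of this model solve the CPA equations. Its density of states is the free convolution
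$$N_c=P_0\boxplus P ,\tag{1.3}$$
where $P_0$ is the density of states of $H_0$. They also observed that their model contains Lloyd's exact solution for Cauchy disorder [4], and that independent disorder makes $H_0$ and $H_1$ behave like free operators in low moments.

Their work turns the error of CPA into the difference between two rules for calculating mixed moments. This suggests two questions which we have not found treated in the literature. *Is the Lloyd model the only disordered case in which the two rules give the same answer? When they differ, is one answer always the larger?*

The closest earlier results are the following. When enough moments exist, $N$ and $N_c$ first differ in the eighth moment; see [5] and, for the older alloy literature, [6]. This does not reach heavy-tailed distributions, among which further exact cases would have to be sought. Lloyd's result has been extended to many operators, always with Cauchy disorder [7]. Heinävaara [8], extending Arizmendi and Johnston [9], proved for compactly supported measures that $\int\phi\,d(P_0\boxplus P)\le\int\phi\,d(P_0*P)$ if $\phi^{(4)}\ge0$. But $P_0*P$ describes the case in which all $f_r$ are equal, so this does not compare $N_c$ with $N$.

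We answer the first question completely. If the characteristic function of $P$ is exponential up to time $t_1$ and no longer, then the Fourier transforms of $N$ and $N_c$ agree up to time $2t_1$ and no longer (Theorem 3). Hence $N=N_c$ only for Cauchy distributions and point masses. For all other $P$ no site-diagonal self-energy, however chosen, gives the exact averaged resolvent (Theorem 4).

We answer the second question for $v_r\ge0$. Then $\int e^{tx}dN_c\le\int e^{tx}dN$ for all $t>0$ and all $P$. For bounded disorder the inequality holds for every matrix element of $e^{tH}$ and of the resolvent above the spectrum, and the cluster extensions of CPA interpolate monotonically (Theorem 2). The reason is a comparison of individual mixed moments (Theorem 1).

Sect. II proves the moment inequality, and Sect. III applies it to CPA. Sect. IV, which is independent of these two sections, contains the converse of Lloyd's theorem. Sect. V treats examples and Sect. VI is a summary.

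## II. Mixtures of freeness and independence

### A. The concept of ε-independence

Let $\varepsilon$ be a simple graph on an index set, and write $r\sim s$ for adjacent indices. Call a sequence $r(1),\dots,r(m)$ *reduced* if between any two equal entries there is an entry which is neither equal nor adjacent to them. The following notion is due to Młotkowski [10]; see also [11].

**Definition:** The variables $X_r$ are *ε-independent* if $X_rX_s=X_sX_r$ for $r\sim s$, and if
$$\langle p_1(X_{r(1)})\cdots p_m(X_{r(m)})\rangle=0\tag{2.1}$$
for all reduced sequences and all polynomials with $\langle p_i(X_{r(i)})\rangle=0$.

The empty graph gives freeness and the complete graph gives independence. For any compactly supported distributions such families exist as bounded self-adjoint operators [10]. By centering, (2.1) determines each mixed moment of length $n$ from the moments of order at most $n$ of the individual variables [11].

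### B. Description by Boolean cumulants

The Boolean cumulants $b_k$ [12] of a compactly supported distribution $P$ with moments $M_m$ are defined by
$$M_m=\sum_{k=1}^m b_kM_{m-k}.\tag{2.2}$$
Let $Q$ be the projection onto the orthogonal complement of the constants in $L^2(P)$. Insert $Q+(1-Q)$ between the factors of $x^m$ and sort the terms by the first $1-Q$. This gives $b_1=M_1$ and
$$b_k=\big(Qx,(QxQ)^{k-2}Qx\big),\qquad k\ge2 .$$
Hence all $b_k\ge0$ if $P$ is carried by $[0,\infty)$, which goes back to Kaluza [13]. The same holds for symmetric $P$, where the odd $b_k$ vanish.

Partition formulas for mixed moments in terms of Boolean cumulants are known [14]. We need a version in terms of operators on the Cartier–Foata monoid $\mathcal M$ [15]; this monoid is used for semicircular variables in [16].

The elements of $\mathcal M$ are words in the indices, modulo $rs=sr$ for $r\sim s$. The empty word is $e$. We write $r\mid\sigma$ if $\sigma=r\sigma'$ for some $\sigma'$. This holds exactly when $r$ occurs in $\sigma$ and all letters before its first occurrence are adjacent to $r$. Then $\sigma'$ is unique and is obtained by deleting that occurrence.

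Fix $n$, and let $b_k^r$ be the Boolean cumulants of $X_r$. On the vector space with basis $\mathcal M$ define
$$S_r(r\sigma)=\sigma,\qquad\quad S_r\sigma=\sum_{k=1}^n b_k^r\,r^{k-1}\sigma\quad\text{if } r\nmid\sigma .\tag{2.3}$$
Let $\delta$ be the linear functional which gives the coefficient of $e$.

**Proposition 1:** For ε-independent variables,
$$\langle X_{r(1)}\cdots X_{r(n)}\rangle=\delta(S_{r(1)}\cdots S_{r(n)}e).$$

**Proof:** For $m\le n$ the numbers $\delta(S_r^me)$ satisfy (2.2), so they are the moments of $X_r$. It remains to show that the $S_r$ are ε-independent with respect to $A\mapsto\delta(Ae)$.

If $r\sim s$, write a basis element as $r^is^j\sigma$ with $r\nmid\sigma$ and $s\nmid\sigma$. Then $S_r$ acts only on the exponent $i$ and $S_s$ only on $j$. So they commute.

If $r\nmid\sigma$, then $S_r$ acts on the span of the $r^j\sigma$ as it does on the span of the $r^j$. A centered polynomial in $S_r$ therefore maps $\sigma$ into the span of the $r^j\sigma$ with $j\ge1$. For a reduced sequence and positive exponents we have $r(i)\nmid r(i+1)^{j_{i+1}}\cdots r(m)^{j_m}$. Working from right to left, we see that a product as in (2.1) maps $e$ into the span of nonempty words. □

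### C. Comparison of mixed moments

**Theorem 1:** Let $\varepsilon\subset\varepsilon'$ be graphs on the same index set. Let the $X_r$ be ε-independent and the $X'_r$ be ε′-independent. Suppose that for each $r$ the variables $X_r$ and $X_r'$ have the same compactly supported distribution, which is either carried by $[0,\infty)$ or symmetric. Then for every sequence of indices
$$0\le\langle X_{r(1)}\cdots X_{r(n)}\rangle\le\langle X'_{r(1)}\cdots X'_{r(n)}\rangle .\tag{2.4}$$

**Remarks:**

1. In particular, each mixed moment of bounded positive free variables is at most its classical counterpart. For two variables, Corollary 1.5 of [8] compares averages over all orderings of the factors. Here a single word in any number of variables is compared.
2. If all non-crossing cumulants are nonnegative, (2.4) follows from the moment formula of [11]. This condition already fails for a projection of trace $1/2$.
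3. Some sign condition is needed. Let $X,Y$ be centered, with third moments of opposite signs. Then $\langle XYXYXY\rangle$ is zero in the free case and negative in the independent case.

**Proof:** All $b_k^r$ are nonnegative, so Proposition 1 gives the first inequality. For the second we identify functions on the monoid with linear functionals. Sums over $k$ and $l$ run from $1$ to $n$. Call $h:\mathcal M\to[0,\infty)$ *excessive* if
$$h(\alpha\beta)\ge\sum_k b_k^s\,h(\alpha s^k\beta)\tag{2.5}$$
for all $\alpha,\beta\in\mathcal M$ and all letters $s$. The function $\delta$ is excessive, since the right side vanishes. Every excessive $h$ satisfies
$$(hS_r)(\sigma)\ge\sum_k b_k^r\,h(r^{k-1}\sigma)\qquad\text{for all }\sigma .\tag{2.6}$$
For $r\nmid\sigma$ this is an equality. For $\sigma=r\beta$ it is (2.5) with $\alpha=e$.

We first show that $hS_r$ is excessive whenever $h$ is. Fix $\alpha,\beta,s$. There are three cases.

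(a) $r\nmid\alpha s\beta$. Then $r\nmid\alpha s^k\beta$ for all $k\ge1$, and (2.5) and (2.6) give
$$\sum_kb_k^s(hS_r)(\alpha s^k\beta)=\sum_{k,l}b_k^sb_l^r\,h(r^{l-1}\alpha s^k\beta)\le\sum_lb_l^r\,h(r^{l-1}\alpha\beta)\le(hS_r)(\alpha\beta).$$

(b) $r\mid\alpha s\beta$ and $r\mid\alpha\beta$. If $r$ occurs in $\alpha$, then $\alpha=r\alpha'$, and the required inequality is (2.5) for $\alpha',\beta$. Otherwise $r$ commutes with $\alpha$ and with $s$, and $\beta=r\beta'$. The required inequality is then (2.5) for $\alpha,\beta'$.

(c) $r\mid\alpha s\beta$ and $r\nmid\alpha\beta$. The first $r$ in $\alpha s\beta$ must then be the middle letter. Thus $s=r$, and $r$ commutes with $\alpha$. Hence
$$\sum_kb_k^r(hS_r)(\alpha r^k\beta)=\sum_kb_k^r\,h(r^{k-1}\alpha\beta)=(hS_r)(\alpha\beta).$$

We now compare the two graphs, marking the objects of $\varepsilon'$ by primes. Let $\pi:\mathcal M\to\mathcal M'$ be the quotient map. We claim that if $h'$ is excessive, then
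$$h\le h'\circ\pi\quad\Longrightarrow\quad hS_r\le(h'S'_r)\circ\pi .\tag{2.7}$$
At an element $r\sigma$ the conclusion reads $h(\sigma)\le h'(\pi\sigma)$, which is the hypothesis. If $r\nmid\sigma$, then by (2.6)
$$(hS_r)(\sigma)=\sum_kb_k^r\,h(r^{k-1}\sigma)\le\sum_kb_k^r\,h'(r^{k-1}\pi\sigma)\le(h'S_r')(\pi\sigma).$$

Start from $\delta=\delta'\circ\pi$ and apply (2.7) for $r(1),\dots,r(n)$ in turn. The primed function stays excessive by the first part of the proof. Evaluation at $e$ gives (2.4). □

## III. CPA and its cluster extensions as lower bounds

### A. The models

Let $P$ have compact support and let $\varepsilon$ be a graph on $\mathbf Z^d$. We take the $f_r$ in (1.1) to be ε-independent and put
$$K_\varepsilon(r,r';t)=\big\langle\langle r|e^{tH}|r'\rangle\big\rangle,\qquad G_\varepsilon(r,r';z)=\big\langle\langle r|(z-H)^{-1}|r'\rangle\big\rangle .$$
The empty graph is the model of [3], and the complete graph is the Anderson model.

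Between them lies the molecular CPA [17]. Tile $\mathbf Z^d$ periodically by cubes $\Lambda$. For a periodic, block-diagonal $\Sigma=\bigoplus\Sigma_\Lambda$ put
$$\mathcal G=(z-H_0-\Sigma)^{-1},\qquad t_\Lambda=(f_\Lambda-\Sigma_\Lambda)\big[1-\mathcal G_{\Lambda\Lambda}(f_\Lambda-\Sigma_\Lambda)\big]^{-1},$$
where $f_\Lambda=\mathrm{diag}(f_r)_{r\in\Lambda}$ has independent entries. The molecular CPA condition is $\langle t_\Lambda\rangle=0$. By the implicit function theorem at $1/z=0$, it has a unique solution near $\Sigma=\langle f_0\rangle$ for large $|z|$. The corresponding $\mathcal G$, continued analytically, is the molecular CPA Green function.

The next statement is the straightforward block version of the one-particle part of Theorem 4 in [3].

**Proposition 2:** If $\varepsilon$ joins exactly the pairs of sites which lie in the same cube, then $G_\varepsilon$ is the molecular CPA Green function.

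**Proof:** A centered polynomial in the variables of one cube is a sum of products of centered one-variable polynomials at distinct sites. Concatenating such products, with consecutive cubes different, gives a reduced sequence. So the algebras of different cubes are free. For large $|z|$ the multiple scattering series
$$(z-H)^{-1}=\mathcal G+\sum_{n\ge1}\ \sum_{\Lambda_i\ne\Lambda_{i+1}}\mathcal G\,t_{\Lambda_1}\mathcal G\cdots t_{\Lambda_n}\mathcal G$$
converges. The entries of each $t_\Lambda$ are centered, so by freeness every term of the sum has average zero. □

### B. Propagator and Green function

**Theorem 2:** Assume (1.2) and $v_r\ge0$ for all $r$, and let $t>0$. In (i)–(iii) let $P$ have compact support and let $E>E_+:=\|v\|_1+\max\operatorname{supp}P$.

(i) If $\varepsilon\subset\varepsilon'$, then for all $r,r'$
$$K_\varepsilon(r,r';t)\le K_{\varepsilon'}(r,r';t),\qquad G_\varepsilon(r,r';E)\le G_{\varepsilon'}(r,r';E).$$

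(ii) Both inequalities are strict if $\varepsilon\neq\varepsilon'$, $P$ is not a point mass, and the support of $v$ generates $\mathbf Z^d$.

(iii) Along a sequence of graphs increasing to the complete graph, $K_\varepsilon$ and $G_\varepsilon$ increase to their values in the Anderson model.

(iv) For arbitrary $P$, with the value $+\infty$ allowed,
$$\int e^{tx}\,dN_c(x)\le\int e^{tx}\,dN(x).$$

**Remarks:**

1. Take cubes of side $3^L$ centered at the points of $3^L\mathbf Z^d$. By Proposition 2, the molecular CPA gives an increasing sequence of lower bounds which starts at CPA and converges to the exact value. Joining all pairs with $|r-r'|\le L$ gives a translation invariant sequence with the same properties.
2. For the convention $v_r\le0$, apply the theorem to $-H$. It then concerns the partition function and energies below the spectrum.
3. The proof applies equally to averaged products of matrix elements, such as the two-particle Green function at $E_1,E_2>E_+$.

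**Proof:** For (i)–(iii) we shift the energy so that $P$ is carried by $[0,\infty)$. Then $\|H\|\le E_+$. Expand $e^{tH}$ and $(E-H)^{-1}$ in powers of $H_0+H_1$. Each matrix element becomes an absolutely convergent sum of words in the $f_s$. The coefficients are nonnegative and do not depend on the graph, so Theorem 1 gives (i).

For (ii) choose an edge $\{s,s'\}$ of $\varepsilon'$ which is not in $\varepsilon$. There is a walk from $r$ to $r'$ with positive hopping amplitudes which visits $s,s',s,s'$ in this order. So the word $f_sf_{s'}f_sf_{s'}$ has a positive coefficient. Its average is $M_2^2$ for an independent pair and $M_2^2-(M_2-M_1^2)^2$ for a free pair.

For (iii) note that the average of a word takes its classical value as soon as its distinct letters are pairwise adjacent. The claim follows by monotone convergence.

For compactly supported $P$, (iv) is a case of (i). Both $N$ and $N_c$ converge weakly when a truncation of the $f_r$ is removed: the first by strong resolvent convergence, the second by the weak continuity of $\boxplus$ [18].

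If $P$ is bounded above, use $\max(f_r,-L)$ and let $L\to\infty$. The inequality survives because $e^{tx}$ is bounded on a half-line containing all the supports.

For general $P$ use $\min(f_r,L)$. This lowers the eigenvalues in every finite volume, so it does not increase the right side. The left side is lower semicontinuous under weak convergence, and (iv) follows. □

## IV. Exactness of the coherent-potential approximation

From now on $P$ is arbitrary, $v$ satisfies only (1.2), and the $f_r$ are independent. Let $G,G_c,G_0,G_1$ be the Cauchy transforms of $N,N_c,P_0,P$, for instance $G_1(\omega)=\int(\omega-x)^{-1}dP(x)$. Let $F_c,F_0,F_1$ be the reciprocals of the last three. We identify translation invariant operators with their convolution kernels.

We use two known facts.

**(F)** [18] The reciprocal Cauchy transform $F_j$ of a probability measure satisfies $\operatorname{Im}F_j(\omega)\ge\operatorname{Im}\omega$. In every cone $|\operatorname{Re}\omega|<\alpha\operatorname{Im}\omega$ one has $F_j(\omega)/\omega\to1$ at infinity. Far out in such a cone $F_j$ is invertible, and $F_c^{-1}(w)=F_0^{-1}(w)+F_1^{-1}(w)-w$.

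**(L)** (Theorem on bounded moments [19].) If $\phi$ is bounded and continuous and $\int_0^\infty e^{-yt}\phi(t)\,dt=O(e^{-Ty})$ as $y\to+\infty$, then $\phi=0$ on $[0,T)$.

### A. Expansion around CPA

We parametrize the energy by a point $\omega$ of the cone
$$C=\{\omega:\ |\operatorname{Re}\omega|<\operatorname{Im}\omega,\ \operatorname{Im}\omega>y_0\},$$
with $y_0$ large. Put
$$F=F_1(\omega),\qquad\zeta=F_0^{-1}(F),\qquad z=\omega+\zeta-F .\tag{4.1}$$
By (F), $G_c(z)=G_0(\zeta)=1/F$. Since $P_0$ has compact support and mean zero, $\zeta=F+O(1/F)$ and $z=\omega+O(1/\omega)$.

The CPA resolvent is $\mathcal G=(\zeta-H_0)^{-1}$. With $g=(\omega-H_1)^{-1}$ define
$$\gamma=F^2\mathcal G-F,\qquad u=g-1/F .$$
The kernel $\gamma$ has $\gamma_0=0$, and $\gamma\to v$ in $\ell^1$ as $\omega\to\infty$. The operator $u$ is diagonal. Its entries $u_r$ are independent, centered and bounded by $2/\operatorname{Im}\omega$.

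From $z-H=(\zeta-H_0)+(\omega-H_1)-F$ we obtain
$$1-\gamma u=F\,\mathcal G\,Y,\qquad Y:=(z-H)g=1+(z-\omega-H_0)g .\tag{4.2}$$
A factorization of this kind underlies Haagerup's proof of the additivity of the $R$-transform [20]. It gives $(z-H)^{-1}=Fg(1-\gamma u)^{-1}\mathcal G$. Since $Fg=(1-\gamma u)+F^2\mathcal Gu$, averaging yields
$$\big\langle(z-H)^{-1}\big\rangle=\mathcal G+F^2\mathcal G^2W,\qquad W:=\sum_{n\ge0}\big\langle u(\gamma u)^n\big\rangle .\tag{4.3}$$

We also need a primitive of $G-G_c$. The functional $\operatorname{tr}X=\big\langle\langle0|X|0\rangle\big\rangle$ is a trace on bounded translation covariant random operators. Put
$$\Delta(\omega)=\operatorname{tr}\log(1-\gamma u)=-\sum_{n\ge1}\frac1n\operatorname{tr}(\gamma u)^n .\tag{4.4}$$
Then $\Delta\to0$ at infinity in $C$. Let primes denote derivatives in $\omega$. The expression $\operatorname{tr}(X^{-1}X')$ is additive over the three factors in (4.2), and $Y'=z'g-Yg$. Hence
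$$\Delta'=\frac{F'}F-\frac{\zeta'}F+z'G(z)-\frac1F=z'\,\big[G(z)-G_c(z)\big].\tag{4.5}$$

### B. Scattering between two sites

Let $m_k=\langle u_0^k\rangle$. Then $m_1=0$, and $m_2$ is the function
$$\eta(\omega)=-G_1'(\omega)-G_1(\omega)^2 .$$
It is analytic in the whole upper half plane, where
$$|\eta(\omega)|\le(\operatorname{Im}\omega)^{-2},\qquad F_1'=1+\eta F_1^2 .\tag{4.6}$$

For heavy tails all $m_k$ with $k\ge2$ can be of the same order as $\eta$. The lowest term of (4.4) then does not dominate, and repeated scattering between two sites must be summed to all orders. The sums that arise are
$$A(x)=\sum_{k\ge2}\frac{(-x^2)^{k-2}}{(k-1)!^2}=\frac{1-J_0(2x)}{x^2},\qquad B(x)=\sum_{k\ge2}\frac{(-x^2)^{k-2}}{k\,(k-1)!^2}=\int_0^1sA(x\sqrt s)\,ds .$$
We have $A(0)=1$, and the Bessel function satisfies $J_0(x)<1$ for real $x\ne0$. Therefore
$$A(x)>0\quad\text{and}\quad B(x)>0\qquad\text{for all real }x .\tag{4.7}$$

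**Proposition 3:** Let $\omega_j\to\infty$ in $C$, and let $\eta_j\to0$ be nonzero complex numbers. Suppose that $\phi_j(w)=\eta(\omega_j+w)/\eta_j$ stays bounded on each compact subset of $\mathbf C$ as $j\to\infty$. Then $\|W(\omega_j)\|_1=O(|\eta_j|^2)$.

If moreover $\phi_j(w)\to e^{iaw}$ locally uniformly, with $a\ge0$, then
$$\frac{W_r(\omega_j)}{\eta_j^2}\to v_r|v_r|^2A(a|v_r|)\quad(r\ne0),\qquad\frac{\Delta(\omega_j)}{\eta_j^2}\to-\frac12\sum_r|v_r|^4B(a|v_r|).\tag{4.8}$$

**Proof:** We first express all $m_k$ through $\eta$. Let $\xi$ range over a fixed disc, let $\omega=\omega_j$ with $j$ large, and put $p=1+\xi/F$ and $s=\xi/p$. Then
$$\Big\langle\frac1{1-\xi u_0}\Big\rangle=\frac1p\Big(1+\frac s{F_1(\omega-s)}\Big).$$
By (4.6) and $F-s=F/p$,
$$F_1(\omega-s)=\frac Fp-F^2I,\qquad I:=\int_0^s\eta(\omega-w)\frac{F_1(\omega-w)^2}{F^2}\,dw .$$
Substitution gives
$$\sum_{k\ge2}m_k\xi^k=\frac{\xi I}{1-(F+\xi)I}.\tag{4.9}$$

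As $j\to\infty$ we have $s\to\xi$ and, by (F), $F_1(\omega-w)/F\to1$, both locally uniformly. By (4.6), $(F+\xi)I\to0$. So (4.9) is $O(|\eta_j|)$ on each disc. Cauchy's estimate on the circle of radius $\rho=2\|v\|_1$ gives a constant $c$ such that, for all large $j$,
$$|m_k|\le c|\eta_j|\rho^{-k}\qquad\text{for all }k\ge1 .\tag{4.10}$$
Under the additional hypothesis, (4.9) divided by $\eta_j$ tends locally uniformly to $\xi\int_0^\xi e^{-iaw}dw$. Thus
$$\frac{m_k}{\eta_j}\to\frac{(-ia)^{k-2}}{(k-1)!},\qquad k\ge2 .\tag{4.11}$$

Now expand (4.3) in walks:
$$W_r=\sum_{n\ge1}\ \sum_{r=r_1,\dots,r_n=0}\gamma_{r_1-r_2}\cdots\gamma_{r_{n-1}-r_n}\prod_xm_{n(x)} .$$
Here $x$ runs over the visited sites and $n(x)$ counts the visits. The series (4.4) has the same form, with closed walks and the extra factor $-1/n$.

Walks on a single site contribute nothing, because $\gamma_0=m_1=0$. For a walk on $q$ distinct sites, (4.10) bounds the product of moments by $(c|\eta_j|)^q\rho^{-n}$. For large $j$ we have $c|\eta_j|\le1$ and $\|\gamma\|_1\le\frac23\rho$. Summing over all walks gives $\|W\|_1=O(|\eta_j|^2)$. In the same way, walks on three or more sites contribute $O(|\eta_j|^3)$ to $W$ and to $\Delta$.

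A walk on two sites alternates between them. Hence, up to $O(|\eta_j|^3)$,
$$W_r=\sum_{k\ge2}\gamma_r^k\gamma_{-r}^{k-1}m_k^2\quad(r\ne0),\qquad\Delta=-\sum_{k\ge2}\frac{m_k^2}{2k}\sum_r(\gamma_r\gamma_{-r})^k .$$
Divide by $\eta_j^2$ and use (4.11) and $\gamma\to v$ in $\ell^1$. By (4.10) the limit may be taken under the sums, which gives (4.8). □

It remains to find points $\omega_j$ at which (4.8) applies, without any regularity of the tails of $P$. Put $\chi(t)=\int e^{-itx}dP(x)$ and
$$t_1=\sup\{T\ge0:\ \chi(t)=e^{-\lambda t}\text{ on }[0,T]\text{ for some }\lambda\in\mathbf C\}.\tag{4.12}$$
Thus $t_1=\infty$ exactly when $P$ is a Cauchy distribution, with any center and width, or a point mass.

**Proposition 4:** If $t_1=\infty$, then $\eta\equiv0$. If $a:=t_1<\infty$, then $e^{-ia\omega}\eta(\omega)$ is bounded for $\operatorname{Im}\omega\ge1$, and there are $\omega_j\to\infty$ in $C$ with
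$$\frac{\log|\eta(\omega_j)|}{\operatorname{Im}\omega_j}\to-a,\qquad\frac{\eta(\omega_j+w)}{\eta(\omega_j)}\to e^{iaw}\quad\text{locally uniformly in }w.\tag{4.13}$$

**Proof:** From $G_1(\omega)=-i\int_0^\infty e^{i\omega t}\chi(t)\,dt$ we get
$$\eta(\omega)=\int_0^\infty e^{i\omega t}\Big[\int_0^t\chi(s)\chi(t-s)\,ds-t\chi(t)\Big]dt .$$
The bracket is at most $2t$ in modulus and vanishes for $t<t_1$. This proves the first claim. For $a<\infty$ it shows that $\theta(\omega)=e^{-ia\omega}\eta(\omega)/(2a+2)$ satisfies $|\theta|\le1$ for $\operatorname{Im}\omega\ge1$.

Next we show that $\limsup_{y\to\infty}y^{-1}\log|\theta(iy)|=0$. Otherwise (4.6) gives $F_1'(iy)=1+O(e^{-Ty})$ for some $T>a$. Integration gives $F_1(iy)=i(y+\lambda)+O(e^{-Ty})$, where $\operatorname{Re}\lambda\ge0$ by (F). Hence
$$\int_0^\infty e^{-yt}\big(\chi(t)-e^{-\lambda t}\big)dt=iG_1(iy)-\frac1{y+\lambda}=O(e^{-Ty}).$$
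By (L) this implies $t_1\ge T$, a contradiction.

So there are $y_j\to\infty$ and positive $\kappa_j\to0$ with $|\theta(iy_j)|\ge e^{-\kappa_j^2y_j}$. As in Ekeland's variational principle [21], let $\omega_j$ maximize
$$|\theta(\omega)|\,e^{-\kappa_j|\omega-iy_j|}\qquad\text{on }\operatorname{Im}\omega\ge1 .$$
Comparison with $\omega=iy_j$ shows that $|\omega_j-iy_j|\le\kappa_jy_j$ and $|\theta(\omega_j)|\ge e^{-\kappa_j^2y_j}$. Thus $\omega_j\in C$ for large $j$, and the first limit in (4.13) holds.

Comparison with $\omega=\omega_j+w$ shows that
$$|\theta(\omega_j+w)/\theta(\omega_j)|\le e^{\kappa_j|w|}\qquad\text{for }|w|\le\operatorname{Im}\omega_j-1 .$$
These ratios form a normal family. Every limit is a bounded entire function with value $1$ at the origin, hence is identically $1$. This is the second limit in (4.13). □

### C. Density of states

The error of CPA in the averaged return amplitude is
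$$D(t)=\int e^{-itx}\,d(N-N_c)(x).$$
Let $t_2=\sup\{T\ge0:\ D=0\text{ on }[0,T]\}$.

**Theorem 3:** For every hopping with (1.2) and every distribution $P$,
$$t_2=2t_1 .$$
In particular, $N=N_c$ if and only if $P$ is a Cauchy distribution or a point mass.

**Remark:** For all other $P$, the Luzin–Privalov uniqueness theorem then gives $G(E+i0)\ne G_c(E+i0)$ at almost every real energy.

**Proof:** If $t_1=\infty$, then $\eta\equiv0$, and (4.9) shows that $m_k=0$ for all $k\ge1$. So $W=0$, and (4.3) gives $N=N_c$. This is Lloyd's theorem.

Now let $a=t_1<\infty$. We have
$$G(z)-G_c(z)=-i\int_0^\infty e^{izt}D(t)\,dt .\tag{4.14}$$

We first show $t_2\ge2a$, for which we may assume $a>0$. Let $y_j\to\infty$ be any sequence. By Rouché's theorem there are, for large $j$, points $\omega_j$ with $|\omega_j-iy_j|<1$ and $z(\omega_j)=iy_j$. By Proposition 4, the first part of Proposition 3 applies with $\eta_j=e^{-ay_j}$. Since $F\mathcal G$ is bounded, (4.3) gives
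$$G(iy_j)-G_c(iy_j)=O(e^{-2ay_j}).$$
The sequence was arbitrary, so this bound holds as $y\to\infty$. Now (4.14) and (L) give $t_2\ge2a$.

Suppose next that $2a<T<t_2$. By (4.14),
$$\Psi(z)=-\int_T^\infty e^{izt}D(t)\,\frac{dt}t$$
is a primitive of $G-G_c$. By (4.5), $\Delta(\omega)-\Psi(z(\omega))$ is constant on $C$. The constant is zero because both terms vanish at infinity. Hence $\Delta(\omega)=O(e^{-T\operatorname{Im}\omega})$.

On the other hand, take the points $\omega_j$ of Proposition 4 and put $\eta_j=\eta(\omega_j)$. These numbers tend to zero by (4.6). By (4.7) and (4.8), $\Delta(\omega_j)/\eta_j^2$ has a nonzero limit. So (4.13) gives
$$|\Delta(\omega_j)|=e^{-(2a+o(1))\operatorname{Im}\omega_j},$$
which contradicts $T>2a$. □

### D. Self-energy

The exact self-energy is the translation invariant operator $\Sigma(z)$ defined by
$$\big\langle(z-H)^{-1}\big\rangle=\big(z-H_0-\Sigma(z)\big)^{-1}.$$
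It exists and is analytic for $y=\operatorname{Im}z>0$. Indeed, the resolvent identity gives
$$\|(z-H_1)^{-1}\psi\|\le(1+\|v\|_1/y)\,\|(z-H)^{-1}\psi\| .$$
After squaring and averaging, this bounds $-\operatorname{Im}\langle(z-H)^{-1}\rangle$ from below by a positive constant.

**Theorem 4:** Assume (1.2), and let $P$ be neither a Cauchy distribution nor a point mass. Then for each $r$ with $v_r\ne0$ the function $\Sigma_r(z)$ does not vanish identically.

**Remark:** For such $P$, no scheme whose self-energy vanishes on a bond reproduces the averaged resolvent. This covers every single-site theory and the molecular CPA with any finite cube.

**Proof:** Inverting (4.3) gives
$$\Sigma(z)=z-\zeta+F^2W\,(1+F^2\mathcal GW)^{-1}.$$
Take $\omega_j$ from Proposition 4 and $\eta_j=\eta(\omega_j)$. By Proposition 3 and (4.6),
$$\|F^2\mathcal GW\|_1=O(|F|\,|\eta_j|^2)\to0 .$$
Therefore, for $r\neq0$,
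$$\frac{\Sigma_r(z(\omega_j))}{F_1(\omega_j)^2\,\eta_j^2}\to v_r|v_r|^2A(t_1|v_r|).$$
By (4.7) the limit is nonzero whenever $v_r\ne0$. □

## V. Examples of distributions

#### 1. Noise with a finite mean

Here $\chi$ is differentiable at $0$. If $\chi(t)=e^{-\lambda t}$ for small $t>0$, then $\lambda$ is imaginary and $P$ is a point mass. In all other cases $t_1=t_2=0$, so CPA errs at arbitrarily short times. This includes gaussian noise and the semicircular noise of Wegner's model.

#### 2. Bounded noise: the eighth moment

If $P$ has compact support and variance $\sigma^2>0$, then $\eta(\omega)\sim\sigma^2\omega^{-4}$. Proposition 3 applies with $a=0$ and gives
$$\Delta\sim-\tfrac14\sigma^4z^{-8}\sum_r|v_r|^4 .$$
By (4.5), the first seven moments of $N$ and $N_c$ agree, and
$$\int x^8\,d(N-N_c)=2\sigma^4\sum_r|v_r|^4 .$$
This recovers the known order of the first discrepancy [5].

#### 3. The binary alloy

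For $P=(1-c)\delta_0+c\,\delta_1$ the Boolean cumulants are $b_k=c(1-c)^{k-1}\ge0$. The fourth non-crossing cumulant, $c(1-c)(1-5c+5c^2)$, is negative near $c=1/2$. In an expansion by non-crossing cumulants, the crossing diagrams omitted by CPA therefore have both signs. Theorem 1 shows that for each word their sum is nonnegative.

#### 4. Noise which imitates the Lloyd model

For $a>0$ put
$$\chi(t)=e^{-|t|}\quad(|t|\le a),\qquad\chi(t)=e^{-a}\,(1+a-|t|)_+\quad(|t|\ge a).$$
This function is even, continuous, convex on $[0,\infty)$ and zero at infinity. By Pólya's criterion it is a characteristic function, and it has $t_1=a$.

The CPA return amplitude is thus exact up to time $2a$ and no longer, in every dimension and for every hopping with (1.2). The error $G(iy)-G_c(iy)$ is $O(e^{-2ay})$ without vanishing identically. No expansion in powers of $1/z$ can detect it.

## VI. Summary

We have compared the Anderson model with its free counterpart, whose solution is CPA. For any hopping with (1.2), their densities of states agree only for Cauchy and deterministic noise. The return amplitudes agree for exactly twice the time during which the characteristic function of the noise is exponential. At suitably chosen complex energies the error is dominated by repeated scattering between two sites, and the inequality $J_0<1$ prevents these contributions from cancelling.

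For nonnegative hopping, CPA is a lower bound for $\int e^{tx}dN$, $t>0$. For bounded disorder it is the first member of an increasing sequence of cluster bounds, which converges to the exact average of $e^{tH}$ and of the resolvent above the spectrum. This rests on the monotonicity of mixed moments in the independence graph. We have not determined the sign of the error for hopping with arbitrary phases, and the bounds make no pointwise statement inside the band.
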